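\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{How Much Symmetry Does Sufficiency Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Invariance under sufficient mixtures of symmetries is known to single out information divergence among regret functions. We study how far the symmetry group can be reduced, for regret generated by a continuous convex function. A group of permutations of a finite set is enough exactly when it is transitive and is not cyclic of prime order, cyclic of order 4, or the quaternion group of order 8. On $n\times n$ density matrices, $n\geq3$, a closed group of unitary conjugations can only be enough if its dimension is at least $n$. This bound is attained whenever 3 divides $n$. We also determine the composite systems on which local unitaries are enough, and we apply the classical result to Kelly gambling.
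\end{abstract}

\section{INTRODUCTION}

In Kelly's model \cite{Kelly} a gambler who acts on wrong probabilities suffers a loss of growth rate equal to an information divergence. Other convex optimization problems give other regret functions, and Harremo\"es \cite{Stock} explained the special role of information divergence by a condition called iso-sufficiency. It requires the regret to be unchanged by any random choice of symmetry whose effect on the two states can be undone. His uniqueness theorem \cite[Thm.~8]{Stock} assumes that the symmetries act transitively on ordered pairs of orthogonal pure states. Here we ask how far this assumption can be weakened if the condition is only imposed for a given group of symmetries.

In statistics, sufficiency as an axiom for divergences goes back to \cite{Tishby}. Jiao, Courtade, No, Venkat and Weissman \cite{Jiao} showed that it characterizes information divergence among Bregman divergences, up to a factor, except on a binary alphabet. They use all stochastic maps of the alphabet. Theorem~\ref{thm:perm} shows that the mixtures of almost any transitive group will do, and it lists the exceptions, of which the binary alphabet is the smallest. For instance, random cyclic shifts are enough on 6, 8 or 9 letters, but not on 4, 5 or 7.

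In quantum information theory the corresponding characterization is proved in \cite[Thm.~2]{Convex} from sufficiency for all affine maps, or from locality for all orthogonal states. The theorem in \cite{Stock} uses the full symmetry group, which has dimension $n^2-1$. For unitary groups we prove the lower bound $n$ (Theorem~\ref{thm:lower}), so no finite group is enough. The bound is attained for all multiples of 3 (Theorem~\ref{thm:sharp}). Local unitaries turn out to be enough for two parties, but not for three or more parties of equal size (Theorem~\ref{thm:local}).

Several of our tools are borrowed. Averaging over subgroups to obtain sufficient maps is the method of \cite{Stock}, and the resulting equations resemble the classical recursion for entropy \cite{Aczel}. We combine them with modular decomposition of graphs \cite{Gallai,ER}. The use of trace forms to control generic stabilizers goes back to \cite{AVE}, and related dimension bounds appear in \cite{GKW}. The local symmetries of entangled states that we use are those behind Zurek's envariance \cite{Zurek}.

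\section{SUFFICIENCY}

The state space will be either the simplex of probability vectors on $n$ points or the set of complex $n\times n$ density matrices. Let $F$ be a continuous convex function on it. As in \cite{Convex} the \emph{regret} is
\[
D_F(s_1,s_2)=F(s_1)-F(s_2)-F'(s_2;s_1-s_2),
\]
where the last term is a one-sided directional derivative. The regret depends only on the values of $F$ on the segment $[s_1,s_2]$, and $D_F$ determines $F$ up to an affine function. If $H$ is the entropy then $D_{-H}$ is the information divergence $D(\cdot\Vert\cdot)$.

Let $G$ be a group of permutations in the first case, and a closed subgroup of $PU(n)$ acting by conjugation in the second. A \emph{$G$-mixture} is a convex combination $\Phi=\sum p_ig_i$ with $g_i\in G$ and $p_i>0$. By Carath\'eodory's theorem the Haar average over a closed subgroup is a $G$-mixture. The map $\Phi$ is \emph{sufficient} for $s_1,s_2$ if some affine map $\Psi$ of the state space into itself satisfies $\Psi\Phi s_j=s_j$ for $j=1,2$.

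\begin{defn}
The regret is \emph{$G$-sufficient} if $D_F(\Phi s_1,\Phi s_2)=D_F(s_1,s_2)$ whenever $\Phi$ is a $G$-mixture that is sufficient for $s_1,s_2$. The group $G$ is \emph{determining} if every $G$-sufficient regret is a non-negative multiple of information divergence.
\end{defn}

Information divergence is always $G$-sufficient, since it cannot increase under positive trace preserving maps \cite{MHR}.

We extend functions on the state space to the positive cone by homogeneity of degree one. The extension of $-H$ is denoted $E$. We write $a\perp b$ if $a,b\geq0$ have orthogonal supports, and then we put
\[
M_B(a,b)=B(a+b)-B(a)-B(b).
\]
For pairwise orthogonal $a,b,c$ we have
\begin{equation}
M_B(a,b+c)-M_B(a,c)=M_B(b,a+c)-M_B(b,c).\label{eq:cocycle}
\end{equation}

A continuous homogeneous function $B$ is called \emph{stable} if $M_B(\Phi a,\Phi b)=M_B(a,b)$ whenever $\Phi$ is a $G$-mixture, $a\perp b$ and $\Phi a\perp\Phi b$. The stable functions form a vector space. It contains the linear functions, and it contains $E$ because $M_E(a,b)$ depends only on the traces of $a$ and $b$. If $B$ is stable and both $(a_j)$ and $(\Phi a_j)$ are orthogonal families, induction gives
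\begin{equation}
B(s)-B(\Phi s)=\sum_j\bigl(B(a_j)-B(\Phi a_j)\bigr)\label{eq:pieces}
\end{equation}
for $s=\sum a_j$.

\begin{lem}\label{lem:stable}
If $D_F$ is $G$-sufficient then $F$ is stable.
\end{lem}
\begin{IEEEproof}
Let $a\perp b$ be states with $\Phi a\perp\Phi b$. Testing for the support of $\Phi a$ and preparing $a$ or $b$ accordingly undoes $\Phi$ on $[a,b]$. Hence the convex functions $F$ and $F\circ\Phi$ have the same regret on this segment. Choose the second argument at a point where both restrictions are differentiable. We see that $F-F\circ\Phi$ is affine on $[a,b]$, and the claim follows by homogeneity.
\end{IEEEproof}

\section{PERMUTATION GROUPS}

Let $|s|$ be the total mass of $s\in\R_+^n$ and let $s_A$ be its restriction to a set $A$. We call $B$ \emph{normalized} if it vanishes at each point mass $\delta_i$. By (\ref{eq:pieces}) a normalized stable function is $G$-invariant. The derivatives $B_{ij}=\partial_i\partial_jB$ are understood as distributions on the open orthant.

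\begin{lem}\label{lem:mixed}
Let $B$ be continuous, homogeneous and normalized on $\R_+^\ell$, $\ell\geq2$. Assume that all $B_{ij}$ with $i\neq j$ equal the same distribution $h$, and that $(\partial_i-\partial_k)h=0$ for all $i,k$. Then $B$ is a multiple of $E$. For $\ell\geq3$ the second assumption follows from the first.
\end{lem}
\begin{IEEEproof}
The distribution $h$ depends only on $|s|$ and is homogeneous of degree $-1$, so $h=-c/|s|=cE_{ij}$. Thus $B-cE$ is a sum of functions of one variable. It vanishes on the axes, so it is zero. For distinct $i,j,k$ we have $\partial_ih=\partial_iB_{kj}=\partial_kB_{ij}=\partial_kh$.
\end{IEEEproof}

\begin{lem}\label{lem:cyclic}
Let $G$ be the group of shifts of $\Z_q$, where $q\neq4$ is composite. Then every normalized stable function $B$ is a multiple of $E$.
\end{lem}
\begin{IEEEproof}
We can write $q=\ell r$ with $r\geq3$ so that either $\ell\geq3$, or $\ell=2$ and $r$ is odd, or $(\ell,r)=(2,4)$. Let $A=r\Z_q$ and let $\bar s$ be the image of $s$ on $\Z_r$. Averaging over $A$ in (\ref{eq:pieces}) shows that $B(s)-\sum_CB(s_C)$ depends only on $\bar s$, where $C$ runs over the cosets of $A$.

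Let $T$ be the shift by one and put $\Phi=(1+T)/2$. For $a,b$ supported on $A$ let $s=a+Tb$, so that
\[
2\Phi s=a+T(a+b)+T^2b.
\]
The pieces $a_i\delta_i+b_i\delta_{i+1}$, $i\in A$, have orthogonal images because $r\geq3$. We apply (\ref{eq:pieces}) to these pieces and split $s$ and $\Phi s$ into cosets. This gives continuous functions $\gamma$ and $\lambda$ with
\[
B(a)+B(b)-B(a+b)=\gamma(|a|,|b|)+\sum_{i\in A}\lambda(a_i,b_i).
\]
Differentiation with respect to $a_i$ and $b_k$, $i\neq k$, yields
\[
-(B|_A)_{ik}(a+b)=\gamma_{12}(|a|,|b|).
\]
By Lemma~\ref{lem:mixed} we have $B=cE$ on vectors supported by $A$. After subtracting $cE$ we may assume that $B$ vanishes on each coset. Then $B(s)=\varphi(\bar s)$ for a normalized shift invariant function $\varphi$, and it remains to prove $\varphi=0$.

If the support of $s$ contains no two neighbors then (\ref{eq:pieces}), applied to point masses, gives
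\begin{equation}
\varphi(\bar s)=\varphi(\Phi\bar s)+\kappa|s|\label{eq:sparse}
\end{equation}
with $\kappa=-B(\Phi\delta_0)$. Assume first that $q\neq8$. Then there are non-zero $h_0,\dots,h_{r-1}\in A$ with sum $-r$ in $\Z_q$. Put $x_0=0$ and $x_{i+1}=x_i+1+h_i$, so that $x_r=x_0$. These points represent all the cosets and no two are neighbors. Hence (\ref{eq:sparse}) holds for every vector $\bar s$. The uniform vector gives $\kappa=0$. The iterates $\Phi^j\bar s$ converge to a uniform vector, so $\varphi$ is proportional to the mass. Being normalized, it is zero.

For $q=8$ we also average over the even shifts and obtain
\[
\varphi(t)=\nu(t_0,t_2)+\nu(t_1,t_3)+\mu(t_0+t_2,t_1+t_3).
\]
Here $\mu$ and $\nu$ are homogeneous and symmetric, and they vanish when an argument is zero. For $s=x\delta_0+y\delta_5+z\delta_2$ Equation (\ref{eq:sparse}) becomes
\begin{multline*}
2\nu(x,z)+2\mu(x+z,y)\\=\nu(x,y+z)+\nu(x+y,z)+\kappa'(x+y+z).
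\end{multline*}
The choice $y=z=0$ gives $\kappa'=0$, and $z=0$ gives $2\mu=\nu$. Adding the same equation with $y$ and $z$ interchanged we get $\nu(x,y+z)=\nu(x,y)+\nu(x,z)$. By symmetry $\nu(2x,2y)=4\nu(x,y)$, so homogeneity forces $\nu=0$ and $\varphi=0$.
\end{IEEEproof}

In a complete graph with colored edges a non-empty vertex set is a \emph{module} if each vertex outside it is joined to it in one color only. Two sets \emph{overlap} if they meet and neither contains the other. A module is \emph{strong} if it overlaps no module, and \emph{trivial} if it is a single vertex or the whole set. We need the following fact \cite{Gallai,ER}: if all strong modules are trivial, then all modules are trivial or there is only one color. To see this, let $A$ be a maximal non-trivial module and let the module $A'$ overlap it. Then $A\cup A'$ is the whole set and $A'\setminus A$ is a module, so all edges leaving $A$ have one color. The components of the graph formed by the other colors are proper strong modules, hence single vertices.

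\begin{thm}\label{thm:perm}
A group $G$ of permutations of $n\geq2$ points is determining if and only if it is transitive and is not isomorphic to $\Z_p$ with $p$ prime, to $\Z_4$, or to the quaternion group $Q_8$. In this case every stable function is a multiple of $E$ plus a linear function.
\end{thm}
\begin{IEEEproof}
Let $G$ be transitive and let $B$ be a normalized stable function that is not a multiple of $E$. We show that $G$ is on the list. By Lemma~\ref{lem:stable} this proves that all other transitive groups are determining. We may assume $n\geq3$.

Color the edge $\{i,j\}$ by the distribution $B_{ij}$. By Lemma~\ref{lem:mixed} more than one color occurs. Since $B$ is invariant, $G$ maps modules to modules. Let $O$ be a cycle of some $g\in G$. Averaging over the powers of $g$ shows that
\begin{equation}
B(s)-B(s_O)\text{ depends on }s_O\text{ only through }|s_O|.\label{eq:cycle}
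\end{equation}
Hence $B_{ij}=B_{kj}$ for $i,k\in O$ and $j\notin O$, so $O$ is a module. If all modules are trivial then every $g\neq1$ is an $n$-cycle, so $n$ is prime and $G\cong\Z_n$.

Otherwise there is a non-trivial strong module. Its translates partition the points into blocks. Let $A$ be a block with $gA\neq A$, and let $O$ be the cycle of $g$ through a point $i\in A$. Since $A$ is strong we have $A\subsetneq O$. Thus $O$ is a union of blocks and $|O|$ is composite. If $|O|\neq4$ then Lemma~\ref{lem:cyclic} and (\ref{eq:cycle}) show that all edges inside $O$ have the same color. Then $\{i,gi\}$ is a module that overlaps $A$, which is impossible. Therefore $|O|=4$ and $A=\{i,g^2i\}$.

The group induced on the blocks now has exponent 2. It is abelian and transitive, so it acts regularly. Let $K$ be the kernel of this action. Every $g\notin K$ satisfies $g^2=z$, where $z$ swaps the two points in each block. For $k\in K$ we get $(gk)^2=g^2$, i.e. $kgk=g$. So if $k$ fixes $i$ then it fixes $gi$ for all $g\notin K$, and $k=1$. Hence $K=\{1,z\}$, and $G$ is a 2-group of exponent 4 with exactly one involution. Such a group is $\Z_4$ or $Q_8$.

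It remains to give counterexamples. If $O$ is a proper orbit we take $F(s)=|s_O|^2$ on the simplex. The listed groups can only be transitive in their regular action. For these we use the factorization criterion: with $\sigma=(s_1+s_2)/2$, a stochastic map is sufficient for $s_1,s_2$ if and only if $s_1/\sigma$ agrees at any two points in the support of $\sigma$ that can give the same output.

Regard $\Z_4$ and $Q_8$ as groups of unit quaternions, let $\bar s$ be the image of $s$ on $G/\{\pm1\}$, and put $F(s)=-H(\bar s)$. Suppose that $g,g'$ occur in $\Phi$ and that $g\bar x=g'\bar y$ for distinct classes $\bar x,\bar y$. Then $h=g'^{-1}g$ satisfies $h^{-1}=-h$. For any $x\in\bar x$ and $y\in\bar y$ we therefore have $y=hx$ or $x=hy$, that is, $gx=g'y$ or $g'x=gy$. So if $\Phi$ is sufficient for $s_1,s_2$ and both classes meet the support of $\sigma$, then $s_1/\sigma$ is constant on the part of $\bar x\cup\bar y$ in that support. The induced map is thus sufficient for $\bar s_1,\bar s_2$. Hence $D_F(s_1,s_2)=D(\bar s_1\Vert\bar s_2)$ is $G$-sufficient.

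For $G=\Z_p$ a mixture is a convolution with a probability vector $\pi$. Assume that $\pi$ is not a point mass and that $\Phi$ is sufficient for $s_1\neq s_2$. By the criterion $\sigma$ cannot have full support. Separating one level set of $s_1/\sigma$ from the others, we find a set $A\neq\emptyset,\Z_p$ such that each state in $[s_1,s_2]$ has the form $a+b$ with $a,b\geq0$ and
\begin{itemize}
\item $a+b$ has a zero coordinate,
\item $\pi*a$ is supported by $A$ and $\pi*b$ by its complement.
\end{itemize}
The states $\pi*(a+b)$ obtained from all probability vectors $\pi$ and all such $A,a,b$ form a compact set. It does not contain the uniform distribution $u$. Otherwise $\pi*a=1_A/p$, which has no vanishing Fourier coefficient because the $p$th cyclotomic polynomial is irreducible. Then convolution with $\pi$ is injective and $a+b=u$, a contradiction. So all these segments and their images avoid a fixed neighborhood of $u$.

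Take a smooth invariant function $\beta\neq0$ with compact support in this neighborhood. For small $\epsilon>0$ the function $F=-H+\epsilon\beta$ is convex and $D_F$ is $G$-sufficient. Since $F$ is not analytic in the interior, $D_F$ is not a multiple of information divergence.
\end{IEEEproof}

\section{A LOWER BOUND FOR UNITARY GROUPS}

In this section and the next the states are density matrices and $n\geq3$. We use the principal orbit theorem \cite[Ch.~IV]{Bredon} for the action of $G$ on the lines in $\C^n$. The principal orbits form an open dense set, their stabilizers are the smallest ones up to conjugacy, and these stabilizers act trivially on the normal spaces of the orbits.

\begin{lem}\label{lem:casimir}
If $G$ is irreducible and $\dim G<n$ then some line has trivial stabilizer.
\end{lem}
\begin{IEEEproof}
Assume that $h\neq1$ fixes a line $\C\psi$ on a principal orbit. Represent $h$ by a unitary with $h\psi=\psi$. Let $R$ be the projection on the range of $h-1$, and let $\nu\geq1$ be its rank. On the tangent space $\psi^\perp$ the range of $h-1$ has real dimension $2\nu$. Let $\mathfrak g\subseteq\mathfrak{su}(n)$ be the Lie algebra of $G$ and put
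\[
\mathfrak p=\{hXh^*-X\mid X\in\mathfrak g\}.
\]
Since $h$ is trivial on the normal space, that range is the image of $\mathfrak p$ under the infinitesimal action. Hence $\dim\mathfrak p\geq2\nu$.

Each $X\in\mathfrak p$ satisfies $(1-R)X(1-R)=0$, so its Hilbert--Schmidt norm satisfies
\[
\Vert X\Vert^2\leq\Vert XR\Vert^2+\Vert RX\Vert^2=2\tr(RX^*X).
\]
Extend an orthonormal basis of $\mathfrak p$ to an orthonormal basis $(X_j)$ of $\mathfrak g$. The operator $\sum X_j^*X_j$ is $G$-invariant and has trace $\dim G$, so by Schur's lemma it is the scalar $\dim G/n$. Therefore
\[
2\nu\leq\dim\mathfrak p\leq2\nu\,\frac{\dim G}{n},
\]
which contradicts $\dim G<n$.
\end{IEEEproof}

We shall again perturb the entropy on a small open set. The set must avoid the recoverable segments and also their images, and a segment of singular states may have an invertible image. Two known results will be used.

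\emph{Recovery} \cite{Petz,HJPW}. If a completely positive trace preserving map $\Phi$ preserves a finite divergence $D(s\Vert\sigma)$, then some completely positive trace preserving map undoes $\Phi$ on $s$ and $\sigma$.

\emph{Fixed points} \cite{Lindblad,BNPV}. If a completely positive trace preserving map fixes an invertible state $\omega$, then its fixed operators form a space $\bigoplus_j\mathrm{Mat}_{k_j}(\C)\otimes\omega_j$, where $\C^n=\bigoplus_j\C^{k_j}\otimes\C^{l_j}$ and each $\omega_j$ is a state on $\C^{l_j}$.

In particular, if the map fixes a second state, there is a projection $P\neq0,1$ commuting with $\omega$ such that $P\omega$ and $(1-P)\omega$ are fixed. Indeed, write $\omega=\bigoplus\rho_j\otimes\omega_j$ and take $P=P_1\otimes1$, where $P_1$ projects on an eigenvector of $\rho_1$. We use the same letter for a projection and its range.

\begin{prop}\label{prop:free}
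Assume that some line has trivial stabilizer, and that $n=3$ or $\dim G<2n-4$. Then $G$ is not determining.
\end{prop}
\begin{IEEEproof}
For $0<r<n$ consider the triples $(u,P,v)$ where $P$ is a subspace of dimension $r$ and $u\subseteq P$ and $v\subseteq P^\perp$ are lines. They form a manifold of real dimension
\[
2\bigl((n-1)+(n-2)+(r-1)(n-r-1)\bigr).
\]
Call a triple \emph{bad} if some $h\in G\setminus\{1\}$ satisfies $hu\subseteq P$ and $hv\subseteq P^\perp$. We claim that the bad triples are nowhere dense. For those with $hu=u$ or $hv=v$ this follows from the principal orbit theorem. For the others we have $2\leq r\leq n-2$, so $n\geq4$. Given $h$, we first choose $u$, then $v$ orthogonal to the plane $u+hu$, and then $P$ containing $u+hu$ and orthogonal to $v+hv$. These choices have dimension at most
\[
2\bigl((n-1)+(n-3)+(r-2)(n-r-2)\bigr),
\]
so their codimension is at least $2n-4$. A compact linear group is real algebraic. The union over $h$ is therefore a semialgebraic set of positive codimension, and the claim follows.

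An orthonormal basis $(\psi_j)$ and a proper non-empty index set $I$ give a triple, where $P$ is spanned by the $\psi_j$ with $j\in I$, $u=\C\psi_{\min I}$ and $v=\C\psi_{\min I^c}$. For each $I$ the map from bases to triples is continuous and open. We can thus choose a basis for which none of these finitely many triples is a limit of bad triples.

Let $\omega_0$ have these eigenvectors, with eigenvalues proportional to $\eta,\eta^2,\dots,\eta^n$. If $\eta>0$ is small and $U$ is a small enough open neighborhood of $\omega_0$, then each $\omega\in U$ is invertible with simple spectrum, and for each projection $P\neq0,1$ commuting with $\omega$ the following holds.
\begin{itemize}
\item After normalization both $P\omega$ and $(1-P)\omega$ have a top eigenvalue greater than $1-2\eta$.
\item If lines $u\subseteq P$ and $v\subseteq P^\perp$ have squared overlaps greater than $1-4\eta$ with the two top eigenvectors, then $(u,P,v)$ is not bad.
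\end{itemize}

Let $\Phi=\sum p_ig_i$ be sufficient for $s_1\neq s_2$, and assume that $[s_1,s_2]$ or its image meets $U$. We show that all $g_i$ are equal. Some $\sigma$ in the open segment has $\sigma\in U$ or $\Phi\sigma\in U$. The divergence $D(s_1\Vert\sigma)$ is finite and is preserved by $\Phi$, so we may take the recovery map $\Psi$ to be completely positive.

If $\sigma\in U$ we apply the fixed point result to $\Psi\Phi$ and $\sigma$. Since $\Psi$ does not increase the trace norm, $P\sigma$ and $(1-P)\sigma$ must have orthogonal images under $\Phi$. Hence $g_j^{-1}g_i$ preserves $P$ and $P^\perp$. As $P$ belongs to a triple that is not bad, $g_i=g_j$.

If $\omega=\Phi\sigma\in U$ we apply the result to $\Phi\Psi$ and $\omega$. Normalizing $\Psi(P\omega)$ and $\Psi((1-P)\omega)$ gives states $a$ and $b$ such that $\Phi a$ and $\Phi b$ are the two normalized parts of $\omega$. By averaging there is an index $i$ such that both $g_ia$ and $g_ib$ have expectation greater than $1-4\eta$ in the respective top eigenvectors. Their supports then contain lines $u$ and $v$ with $(u,P,v)$ not bad. For each $j$ the state $g_ja$ is supported by $P$ and $g_jb$ by $P^\perp$. So $g_jg_i^{-1}$ maps $u$ into $P$ and $v$ into $P^\perp$, and again $g_j=g_i$.

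Composing $\Phi$ with elements of $G$ gives the same conclusion with $GU$ in place of $U$. Let $\beta$ be the average over $G$ of a non-zero smooth non-negative function with compact support in $U$. For small $\epsilon>0$ the function $F=-H+\epsilon\beta$ is convex. It is $G$-invariant, and for mixtures that are not group elements it equals $-H$ on the recoverable segments and their images. Hence $D_F$ is $G$-sufficient, although $F$ is not analytic in the interior.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
For $n\geq3$ every determining closed subgroup of $PU(n)$ has dimension at least $n$.
\end{thm}
\begin{IEEEproof}
If $P\neq0,1$ is an invariant projection then $F(s)=(\tr Ps)^2$ shows that $G$ is not determining. If $G$ is irreducible and $\dim G<n$ we combine Lemma~\ref{lem:casimir} with Proposition~\ref{prop:free}, noting that $n-1<2n-4$ for $n\geq4$.
\end{IEEEproof}

\section{SMALL DETERMINING GROUPS}

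We now specify $G$ by a closed group $\hat G\subseteq U(n)$ that maps onto it. In our examples $\hat G$ contains a group of permutation matrices that is determining by Theorem~\ref{thm:perm}. It also contains a closed group of diagonal matrices whose average deletes all off-diagonal entries. We assume these two properties in the next two lemmas.

Let $D_F$ be $G$-sufficient. By Theorem~\ref{thm:perm} there is a constant $c$ such that the stable function $B=F-cE$ is linear on diagonal matrices. Our task is to show that $B$ is linear everywhere. Write $M=M_B$ and $[\psi]=\psi\psi^*$. Diagonal averaging gives
\begin{equation}
M(a,b)=0\label{eq:coord}
\end{equation}
whenever $a$ and $b$ are supported by complementary coordinate subspaces.

We call a subspace $N$ \emph{removable} if
\[
M([\psi],b)=M([\psi],QbQ)
\]
for all $\psi\perp N$ and all $b\geq0$ with $b\psi=0$, where $Q$ is the projection on $N^\perp$. Images of removable subspaces under $G$ are removable. A coordinate subspace $N$ is removable if $N^\perp$ is the space of fixed vectors of a closed subgroup of $\hat G$. Indeed, the average over that subgroup fixes $[\psi]$ and maps $b$ to $QbQ+b'$ with $b'$ supported by $N$. The term $b'$ can be dropped by (\ref{eq:cocycle}) and (\ref{eq:coord}).

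We call $\psi\neq0$ \emph{additive} if $b\mapsto M([\psi],b)$ is additive on the cone of all $b\geq0$ with $b\psi=0$. This property is preserved by scaling, by $G$, and by limits.

\begin{lem}\label{lem:gleason}
If all non-zero vectors are additive then $B$ is linear.
\end{lem}
\begin{IEEEproof}
For $a\perp b$ of rank one, additivity in both arguments gives $M(2a,2b)=4M(a,b)$, so $M(a,b)=0$ by homogeneity. Additivity extends this to $b$ of any rank. Hence $B(\sum t_j[\psi_j])=\sum t_jB([\psi_j])$ for each orthonormal basis. In particular $\sum B([\psi_j])$ does not depend on the basis. By Gleason's theorem \cite{Gleason} a continuous function on lines with this property has the form $\tr(A[\psi])$ when $n\geq3$.
\end{IEEEproof}

\begin{lem}\label{lem:lift}
Let $N$ be removable, let $0\neq\psi\perp N$, and put $L=N^\perp\cap\psi^\perp$. Let $N_1,\dots,N_t$ be removable subspaces with $N_j\cap N^\perp=\{0\}$. If the spaces $L_j=Q(N_j\cap\psi^\perp)$ span $L$, then $\psi$ is additive.
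\end{lem}
\begin{IEEEproof}
We may assume that all $L_j$ are non-zero. Put $f(b)=M([\psi],b)$. Fix $\phi\in L$ that is not orthogonal to any $L_j$, and for $v_1,\dots,v_r\in L$ define
\[
\theta(v_1,\dots,v_r)=f\Bigl([\phi]+\sum[v_i]\Bigr)-f\Bigl(\sum[v_i]\Bigr).
\]
Fix $j$. The orthogonal projection $N\to N_j$ is onto, since its adjoint is injective. So there is $z\in N$ such that $\phi'=\phi+z$ is orthogonal to $N_j$, and $z\neq0$ by the choice of $\phi$. Add a multiple of $z$ to each $v_i$ to obtain a vector $w_i$ orthogonal to both $\phi'$ and $\psi$. With $b=\sum[w_i]$, removability of $N$ and (\ref{eq:cocycle}) give
\[
\theta(Qw_1,\dots,Qw_r)=M([\phi'],[\psi]+b)-M([\phi'],b).
\]
This identity remains valid if a vector from $N_j\cap\psi^\perp$ is added to some $w_i$. The right hand side does not change, because $N_j$ is removable.

Thus $\theta$ is invariant when any argument is translated by a vector in $L_j$. As the $L_j$ span $L$, the function $\theta$ is constant and equals $f([\phi])$. We have shown that $f([\phi]+b)=f([\phi])+f(b)$ for all $b\geq0$ supported by $L$. By continuity this holds for all $\phi\in L$. Together with $f(b)=f(QbQ)$ it proves additivity.
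\end{IEEEproof}

\begin{thm}\label{thm:sharp}
Let $n=3m$ with $m\geq1$. Let $\hat G=O(3)^m\rtimes S_m$ act on $\C^3\oplus\dots\oplus\C^3$ by real orthogonal maps of the summands and by permuting the summands. Then $G$ is determining and has dimension $n$.
\end{thm}
\begin{IEEEproof}
The group contains the permutation group $S_3^m\rtimes S_m$ and all diagonal sign matrices, so the standing assumptions hold. Let $e_{j1},e_{j2},e_{j3}$ be the basis of summand $j$, and let $N$ be spanned by the $e_{j3}$. The reflection with fixed space $N^\perp$ belongs to $\hat G$, so $N$ is removable. The real and imaginary parts of a vector in $\C^3$ lie in a common real plane, so every $\psi$ can be moved into $N^\perp$.

Let $m\geq2$. By continuity we may assume that the $2m$ coordinates of $\psi\in N^\perp$ are non-zero. For each choice of $\tau_j\in\{e_{j1},e_{j2}\}$ the span of the vectors $\tau_j+e_{j3}$ is an image of $N$ that meets $N^\perp$ only in 0. In Lemma~\ref{lem:lift} it contributes $\operatorname{span}\{\tau_j\}\cap\psi^\perp$. For any two coordinates in different summands we thus obtain the vectors in $L$ supported by these two coordinates. Such pairs form a connected graph on the $2m$ coordinates, so these vectors span $L$. Lemmas~\ref{lem:lift} and \ref{lem:gleason} finish this case.

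Let $m=1$. The orbit of the line through a unit vector $\psi$ is determined by $|\psi^T\psi|$. If the line is real then $M([\psi],b)=0$ by (\ref{eq:coord}). Otherwise $L$ is spanned by the component of $\bar\psi$ orthogonal to $\psi$. In both cases $M([\psi],b)$ is a function of $|\psi^T\psi|$ and $\psi^Tb\bar\psi$. Fix $t_1,t_2,t_3>0$. For an orthonormal basis put $a_i=t_i[\psi_i]$, $q_{ij}=|\psi_i^T\psi_j|^2$ and
\[
\Delta=M(a_1,a_2+a_3)-M(a_1,a_2)-M(a_1,a_3).
\]
Since $q_{11}=1-q_{12}-q_{13}$, the quantity $\Delta$ is a function of $(q_{12},q_{13})$. By (\ref{eq:cocycle}) it is symmetric in the $a_i$, so it is a function of any two of $q_{12},q_{13},q_{23}$. It is therefore locally constant where the map $U(3)\to\R^3$ given by these three numbers is a submersion.

The map is a submersion at $\exp(i\epsilon A)$ if $\epsilon>0$ is small and $A$ is real symmetric with non-zero entries. So the set of such points is dense and semialgebraic, and it has finitely many components. By continuity $\Delta$ is constant on $U(3)$, and a real basis shows that $\Delta=0$. For a non-real line $\C\psi_1$ we can choose the basis with $q_{12},q_{13}>0$. Varying $t_2$ and $t_3$ shows that $M([\psi_1],b)$ is an additive function of $\psi_1^Tb\bar\psi_1$, and Lemma~\ref{lem:gleason} applies.
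\end{IEEEproof}

\begin{thm}\label{thm:local}
Let $k\geq2$ and $2\leq d_1\leq\dots\leq d_k$. The group of local unitaries on $\C^{d_1}\otimes\dots\otimes\C^{d_k}$ is determining if and only if $k=2$ or $d_k>d_1\cdots d_{k-1}$.
\end{thm}
\begin{IEEEproof}
Put $d=d_1\cdots d_{k-1}$. The standing assumptions hold because of the local permutations and the local diagonal matrices.

Assume $d_k>d$. The space $N=\C^d\otimes e_{d_k}$ is removable by a reflection in the last factor. Every $\psi$ has Schmidt rank at most $d$, so it can be moved into $N^\perp$. We apply Lemma~\ref{lem:lift} with spaces $\C^d\otimes(\tau+e_{d_k})$, where $\tau\perp e_{d_k}$. They contribute all vectors of the form $\xi\otimes\tau$ in $L$. To see that these span $L$, use Schmidt bases for $\psi$ in $N^\perp=\C^d\otimes\C^{d_k-1}$. The off-diagonal basis vectors have the required form. A diagonal vector $\sum x_i\xi_i\otimes\tau_i$ in $L$ differs by off-diagonal terms from $(\sum\xi_i)\otimes(\sum x_i\tau_i)$, which is also in $L$.

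Assume $k=2$ and $d_1=d_2$. Let $N^\perp$ be spanned by the $e_i\otimes e_i$. It is the fixed space of the operators $t\otimes\bar t$ with $t$ diagonal and unitary, and every $\psi$ can be moved into it. The condition $gN\cap N^\perp=\{0\}$ holds for $g=1$, and $gN^\perp\cap N^\perp=\{0\}$ holds for a cyclic shift of one factor. Each condition says that a real analytic function on the connected group $\hat G$ is non-zero, so some $g$ satisfies both. Then $Q(gN)=N^\perp$, and hence $Q(gN\cap\psi^\perp)=L$. In both cases Lemmas~\ref{lem:lift} and \ref{lem:gleason} show that $G$ is determining.

Finally assume $k\geq3$ and $d_k\leq d$. Induction on $k$ gives $\sum_{i<k}(d_i-1)\leq d/2$, so
\[
\dim G\leq\frac d2(d_k+1)+d_k^2-1\leq\frac{7n}{4}-1.
\]
This is less than $2n-4$ for $n>12$. For the remaining systems $(2,2,2)$ and $(2,2,3)$ the dimensions 9 and 14 are also less than $2n-4$. By Proposition~\ref{prop:free} we only need a line with trivial stabilizer. For three qubits such lines are known from \cite{CS}, and here is a general construction.

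Choose unit vectors $\chi_j=\bigotimes_{i\leq k-2}\chi_j^{(i)}$ for $j\leq d_{k-1}$ such that, for each $i$, the $\chi_j^{(i)}$ span $\C^{d_i}$ and no two of them are parallel or orthogonal. The vectors $\phi_j=\chi_j\otimes e_j$ are orthonormal, and their multiples are the only product vectors in their span $W$. Take a positive definite operator on $W$ whose matrix in this basis has distinct diagonal entries and no zero entries. Extend it by smaller eigenvalues on $W^\perp$ to a positive operator of rank $d_k$, and let $\psi\in\C^d\otimes\C^{d_k}$ be a purification.

If $g_1\otimes\dots\otimes g_k$ fixes $\C\psi$ then $g_1\otimes\dots\otimes g_{k-1}$ commutes with this operator. So it preserves $W$ and permutes the lines $\C\phi_j$. The choice of matrix forces it to be a scalar on $W$. For $i\leq k-2$ all $\chi_j^{(i)}$ are then eigenvectors of $g_i$, so $g_i$ is a scalar. It follows that $g_{k-1}$ is a scalar, and so is $g_k$ because $\psi$ has Schmidt rank $d_k$.
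\end{IEEEproof}

\section{SUFFICIENT PORTFOLIOS}

Consider finitely many assets and $n\geq2$ possible price relative vectors $\vec X_1,\dots,\vec X_n$, each non-negative and non-zero. The optimal growth rate under a distribution $s$ is
\[
F(s)=\max_{\vec b}\sum_is_i\log\langle\vec X_i,\vec b\rangle,
\]
where $\vec b$ runs over the portfolios. This function is finite, convex and lower semicontinuous on a polytope, so it is continuous. The following result reaches the conclusion of \cite[Cor.~18]{Stock} from fewer symmetries.

\begin{cor}
Let $G$ be a transitive group of permutations of the outcomes, not isomorphic to $\Z_p$ with $p$ prime, $\Z_4$ or $Q_8$. Assume that $D_F$ is $G$-sufficient and not identically zero. Then for each outcome some asset pays on that outcome alone, and every asset is dominated by a portfolio of these gambling assets.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:perm} we have $F(s)=-cH(s)+\sum s_i\log o_i$ with $c>0$ and $o_i>0$. Differentiation shows that for interior $s$ an optimal portfolio returns $o_is_i^c$ on outcome $i$. These return vectors form a hypersurface in the boundary of the polytope of all return vectors, so $c=1$. By compactness each $o_i\delta_i$ is a return vector. The optimality conditions \cite{Cover} say that an asset with returns $(w_i)$ satisfies $\sum w_i/o_i\leq1$. Hence each $o_i\delta_i$ is the return vector of a single asset, and portfolios of these assets dominate all others.
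\end{IEEEproof}

\begin{example}
Let the outcomes be the elements of $\Z_4$ or $Q_8$, again written as quaternions. For each class $\{x,-x\}$ let one asset pay different positive amounts on $x$ and $-x$, and nothing otherwise. Then $F(s)+H(\bar s)$ is linear, so the regret is non-zero and $G$-sufficient. The price relative vectors are distinct, but there is no gambling asset.
\end{example}

\section{CONCLUSION}

On a simplex the double transitivity in \cite{Stock} can be replaced by transitivity, apart from the groups $\Z_p$, $\Z_4$ and $Q_8$, and no further weakening is possible. Density matrices behave differently. A determining group of unitary conjugations must have dimension at least $n$, yet it need not be transitive on the pure states. We have not found the least possible dimension when 3 does not divide $n$, and we have not treated groups that contain antiunitary symmetries.

\end{document}
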